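# Limits on Matching the Test Loss of a Non-Private Baseline in Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximate Minima Perturbation (Iyengar et al., 2019) has excess training loss of order $\sigma\sqrt p/n$ on linear models, where $p$ is the dimension, $n$ the sample size and $\sigma$ the noise scale. In experiments, its test performance is close to that of a non-private baseline. We ask how far this observation can be turned into a distribution-free guarantee on test loss.**

**We first prove lower bounds for large $p$ and $n$. For large $\sigma$, objective perturbation can trail the baseline by $\Omega(\sigma p/n)$, whatever its regularization. Every algorithm with the same concentrated differential privacy guarantee can trail it by $\Omega(\sigma p^{3/4}/n)$. Both bounds hold for smooth losses and, for much larger $n$, for the Huber SVM. We then prove upper bounds on a bounded domain. The first rate is tight up to a logarithm for convex Lipschitz losses, if the baseline's excess risk may be doubled. The second is tight up to a logarithm for losses that are linear in well-conditioned data.**

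## I. Introduction

A practitioner usually judges a private model by comparing it, on held-out data, with the model that would have been trained without privacy. Iyengar et al. [1] evaluate their algorithm, Approximate Minima Perturbation (AMP), in this way. They find that the difference nearly disappears when $n\gg p$. Their utility theorem, however, concerns the training loss.

In this work, we ask whether the bound in that theorem also controls the gap in *test loss*. We show that it does not, and that no change of algorithm can repair this at the same level of concentrated privacy.

### A. Comparing with a Baseline

Write $R_P(A)$ for the expected excess population risk of an algorithm $A$ on $n$ samples from $P$. Write $\mathrm{ERM}$ for non-private empirical risk minimization. Take Lipschitz constants and parameter norms of order one, and let $\sigma\asymp\sqrt{\log(1/\delta)}/\epsilon$.

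The optimal private excess training loss has order $\sigma\sqrt p/n$ [4]. The optimal worst-case value of $R_P(A)$ has order $1/\sqrt n+\sigma\sqrt p/n$ [5]. This is often read as saying that privacy is free once $n\gg\sigma^2p$. But it compares two worst cases. On a given distribution, it allows the private model to trail the baseline by $1/\sqrt n$.

We study the smallest $\Gamma$ for which

$$R_P(A)\le 2R_P(\mathrm{ERM})+\Gamma\qquad\text{for every }P. \tag{1}$$

The factor 2 strengthens our lower bounds. In our upper bounds it can be brought arbitrarily close to 1. It can be removed for *data-linear* losses, which have the form $r(\theta)-\langle d,\theta\rangle$ on a record $d$.

### B. Main Contributions

Table I summarizes the results. In it, $\rho$-zCDP is zero-concentrated differential privacy with $\rho=2/\sigma^2$.

**TABLE I. The additive term in (1), up to constants**

| Algorithms | Problems | Lower bound | Upper bound |
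|---|---|---|---|
| Objective perturbation | Convex, Lipschitz | $\sigma p/n$ | $(\sigma+\log n)\,p/n$ |
| Best $\rho$-zCDP algorithm | Convex, Lipschitz | $\sigma p^{3/4}/n$ | $\sigma p\log n/n$ |
| Best $\rho$-zCDP algorithm | Data-linear, data covariance with condition number at most 2 | $\sigma p^{3/4}/n$ | $\sigma p^{3/4}\log n/n$ |

The table assumes that $p$ and $\sigma$ exceed an absolute constant. The first lower bound needs $n\ge\sigma^2p^2$, and the others need $n\ge\sigma^2p^{3/2}$. The upper bounds assume a bounded domain and differentiable losses. The first of them takes the regularization to be $O(\sigma\sqrt p)$.

The first lower bound also covers private SGD, and any other method that post-processes a private summary chosen independently of $r$. For unrestricted $(\epsilon,\delta)$-DP algorithms we prove a weaker bound. It still exceeds the training rate by a factor of order $\sqrt{\log(1/\delta)}$ when $e^{-\sqrt p}\le\delta\le\epsilon^2$.

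### C. Our Approach

We build problems in which ERM decodes a random code whose rate is just above capacity. Decoding passes from failure to success when about $\sqrt p$ nats of information are added. A few *hint* records, which shift the summed loss by $H$, carry ERM across this threshold and improve its test loss by order $H\sqrt p/n$. Privacy prevents an algorithm from using the hints.

The upper bounds show that this amplification by $\sqrt p$ is the largest possible, up to the terms stated in Theorem 3.

## II. Related Work

Objective perturbation originates in [2], [3]. Redberg et al. [8] show that its standard Gaussian privacy proof needs a generalized linear loss. Our theorems about it concern utility, and do not rely on that proof.

The closest general results are the minimax rates in [4]–[7], whose privacy term has order $\sigma\sqrt p/n$. Finer descriptions are known under additional assumptions. Smith [9] treats asymptotically normal statistics, and Dwork et al. [10] treat regression models with $p$ proportional to $n$. Watkins and Arora [11] bound the population risk of gradient descent on perturbed objectives. Instance optimality [12] compares private algorithms with one another. We know of no earlier lower bound for (1) above the training rate, and no distribution-free upper bound of order $\tilde O(1/n)$ for general convex losses.

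Several of our tools are borrowed. The decoding threshold uses standard finite-blocklength arguments [13]. Hiding a message among many keys is Wyner's wiretap construction [14], analyzed as in [15]. Group privacy is used as in packing bounds [16], [17]. A Huber function removes the constraint, as in [23].

In the upper bounds, the split into a linear part and a nonnegative remainder is from Carmon et al. [18]. We combine it with replace-one stability [19] and a discrete analogue of second-order Gaussian integration by parts (see [20]).

## III. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, and norms are Euclidean. For a dataset $D=(d_1,\dots,d_n)$, let $Z_D(\theta)=\sum_i\ell(\theta;d_i)$. On a parameter set $\Theta$, define

$$R(\theta)=\mathbb E_{d\sim P}\,\ell(\theta;d)-\min_{\theta'\in\Theta}\mathbb E_{d\sim P}\,\ell(\theta';d),\qquad R_P(A)=\mathbb E_{D\sim P^n}R(A(D)).$$

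The baseline $\mathrm{ERM}$ returns a minimizer of $Z_D$, with any rule for breaking ties.

**Privacy:** Neighboring datasets differ in one record. An algorithm is $\rho$-zCDP if its output laws on neighbors have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$. On datasets that differ in $k$ records, it then has $D_\alpha\le\alpha\rho k^2$ [17].

**Objective perturbation:** The algorithm $\mathrm{OP}$ draws $b\sim\mathcal N(0,\sigma^2I)$ and returns the almost surely unique minimizer over $\Theta$ of

$$Z_D(\theta)+\tfrac\Lambda2\|\theta\|^2+\langle b,\theta\rangle .$$

In the notation of [1], $\sigma=n\sigma_1$. AMP solves this problem approximately and then adds output noise $b_2$.

**Data-linear losses:** These are losses $\ell(\theta;d)=r(\theta)-\langle d,\theta\rangle$ with $r:\mathbb R^p\to\mathbb R$ convex and $\|d\|\le1$. Negative log-likelihoods of exponential families with bounded statistics have this form. We call such a loss *regular* if it is 3-Lipschitz, has a 1-Lipschitz gradient, and all its empirical and population minimizers have norm at most 2.

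**Definition 1** (Stable summary)**.** *A randomized map $\mathcal M$ on datasets is a $\nu$-stable summary if its output laws on neighbors are within total variation distance $\nu$. An algorithm is based on $\mathcal M$ if it applies a randomized function, which may depend on $r$, to $\mathcal M(D)$.*

Every $(\epsilon,\delta)$-DP map is $(\epsilon+\delta)$-stable. For a data-linear loss, $\mathrm{OP}$ is based on $\sum_id_i-b$. This summary is $(1/\sigma)$-stable and $(2/\sigma^2)$-zCDP. Private SGD [1, Algorithm 2] is based on its sequence of noisy minibatch means.

## IV. Lower Bounds

### A. Statements

In this section, $\Theta$ may be $\mathbb R^p$ or the ball of radius 2.

**Theorem 1** (Summary-based algorithms)**.** *Let $p\ge C$, $0<\nu\le c$ and $n\ge p^2/\nu^2$. For every $\nu$-stable summary $\mathcal M$, there is a regular data-linear loss with the following property. For every algorithm $A$ based on $\mathcal M$, some distribution $P$ satisfies*

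$$R_P(A)\ge2R_P(\mathrm{ERM})+\frac{c\,p}{\nu n}.$$

**Theorem 2** (All private algorithms)**.** *Let $p\ge C$, and fix one of the following privacy requirements:*

- *$\rho$-zCDP with $\rho\le1$. Put $H_0=p^{1/4}/\sqrt\rho$.*
- *$(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le c\epsilon$. Put $H_0=\min\{\sqrt p,\log(\epsilon/\delta)\}/\epsilon$.*

*If $n\ge H_0^2p$, there is a regular data-linear loss with the following property. For every algorithm $A$ meeting the requirement, some distribution $P$ satisfies*

$$R_P(A)\ge2R_P(\mathrm{ERM})+\frac{c\,H_0\sqrt p}{n}.$$

*The covariance of $P$ has condition number at most 2.*

### B. From Optimization to Decoding

Take a finite family of *vertices* in the unit ball, each carrying a label. Let $\mathcal C$ be their convex hull, and let $\Pi$ be the projection onto $\mathcal C$. Define

$$r(\theta)=\mathrm{hub}(\mathrm{dist}(\theta,\mathcal C)),\qquad \mathrm{hub}(u)=\begin{cases}u^2/2,&u\le2,\\2u-2,&u>2.\end{cases}$$

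This is the Moreau envelope of $2\,\mathrm{dist}(\cdot,\mathcal C)$. It is therefore convex and 2-Lipschitz, with a 1-Lipschitz gradient.

The *score* of a vertex $v$ is $4\langle\sum_id_i,v\rangle$. A vertex *wins* if its score strictly exceeds all the others.

**Lemma IV.1.** *The resulting loss is regular. Let $P$ have mean $\mu$, let the vertex $v^*$ maximize $\langle\mu,\cdot\rangle$, and let $m$ be its label.*

1. *If $\langle\mu,v^*-v\rangle\le8\Delta$ for all vertices $v$, then $R_P(\mathrm{ERM})\le8\Delta\Pr[v^*\text{ does not win}]+\frac1{2n}$.*
2. *There is a randomized decoder $\mathrm{dec}$, depending only on the labelled vertices, with the following property. If $\langle\mu,v^*-v\rangle\ge\Delta$ for all $v$ not labelled $m$, then $R(\theta)\ge\Delta\Pr[\mathrm{dec}(\theta)\ne m]$ for all $\theta$.*

*Proof.* For $\|z\|\le1$,

$$r(\theta)-\langle z,\theta\rangle=\min_{y\in\mathcal C}\big\{\mathrm{hub}(\|\theta-y\|)-\langle z,\theta-y\rangle-\langle z,y\rangle\big\}.$$

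The first two terms in braces sum to at least $-\|z\|^2/2$, with equality only if $\theta-y=z$. So the minimizers over $\theta$ are the points $y+z$, where $y$ maximizes $\langle z,\cdot\rangle$ on $\mathcal C$. This proves regularity.

Taking $z=\mu$ also gives, for all $\theta$, all $y\in\mathcal C$ and all $\|\bar d\|\le1$,

$$R(\theta)\ge\langle\mu,v^*-\Pi\theta\rangle,\qquad R(y+\bar d)\le\langle\mu,v^*-y\rangle+\tfrac12\|\bar d-\mu\|^2 .$$

The second inequality, with $\bar d$ the sample mean, proves part 1. For part 2, write $\Pi\theta$ as a convex combination of vertices, sample a vertex with these weights, and output its label. □

### C. A Code Just Above Capacity

Fix a block length $q$, and put $c_0=10^{-3}$ and $\tau=c_0/\sqrt n$. In the rest of this section $q$ is large, and $o(1)$ terms vanish as $q\to\infty$, uniformly in the other parameters.

For $w\in\{\pm1\}^q$, let $Q_w$ be the law of an $n\times q$ array $s$ of independent signs with $\Pr[s_{ij}=y]\propto e^{\tau w_jy}$. Let $s_i$ be its rows, and let $T=\sum_is_i$. Let $Q$ be the average of $Q_w$ over all $w$. Then

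$$\iota(w;s):=\log\frac{Q_w(s)}{Q(s)}=\tau\langle w,T\rangle-\sum_j\log\cosh(\tau T_j).$$

The mean $I$ of $\iota(w;s)$ under $Q_w$ does not depend on $w$. It satisfies $0\le I\le\tau nq\tanh\tau\le c_0^2q$.

Let $N=\lceil e^{I+2\sqrt q}\rceil\le e^{2c_0^2q}$. Draw independent uniform codewords $w_1,\dots,w_N$, a uniform message $m\in[N]$, and $s\sim Q_{w_m}$. Let $\mathcal G$ be the event $|\iota(w_m;s)-I|\le\sqrt q$. On $\mathcal G$,

$$\tfrac1N\,Q_{w_m}(s)\le e^{-\sqrt q}\,Q(s). \tag{2}$$

**Lemma IV.2.** *With probability at least $0.99$, the event $\mathcal G$ holds and every $m'\ne m$ satisfies*

$$\langle w_{m'},w_m\rangle\le q/2,\qquad\tau\langle w_{m'}-w_m,T\rangle\le4\sqrt q .$$

*Proof.* Changing one sign changes $\iota$ by at most $4\tau$. By the Efron–Stein inequality, $\iota(w_m;s)$ has variance at most $4c_0^2q$. Hence $\Pr[\mathcal G^c]\le4c_0^2$.

Given $m$, each other codeword is uniform and independent of $(w_m,s)$. By Hoeffding's inequality, the first condition fails for some $m'$ with probability at most $Ne^{-q/8}=o(1)$.

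Also, $\mathbb E\,e^{\iota(w_{m'};s)}=1$. So some $m'\neq m$ has $\iota(w_{m'};s)>I+3\sqrt q$ with probability at most $e^{-\sqrt q}$. If none does and $\mathcal G$ holds, the second condition follows. □

Each construction below has a *hint strength* $H\ge1$ with $H^2q\le n$. Set

$$a=\frac{\tau H\sqrt q}{100}\le1,\qquad\alpha=a\tanh\tau,\qquad\Delta=\frac\alpha8\ge\frac{c_0^2H\sqrt q}{1600\,n}.$$

For large $q$, we have $H/n\le\alpha$ and $n\Delta\ge50$.

Record $i$ will contain the *bulk* term $as_i/(2\sqrt q)$, and a vertex labelled $m'$ will contain $w_{m'}/(2\sqrt q)$. On the event of Lemma IV.2, the bulk favors any wrong label by a score of at most

$$\frac aq\langle w_{m'}-w_m,T\rangle\le\frac H{25}. \tag{3}$$

In both constructions, a vertex $v$ labelled $m'$ will satisfy

$$4\langle\mu,v\rangle=\alpha\frac{\langle w_m,w_{m'}\rangle}q+\frac Hn\chi(v),\qquad|\chi(v)|\le1=\chi(v^*), \tag{4}$$

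where $v^*$ is a designated vertex labelled $m$. Thus part 1 of Lemma IV.1 always applies, and part 2 applies with probability at least $0.99$.

It then suffices to prove two claims. In both, the probability includes the random choice of codebook.

- **(A)** With probability at least $0.98$, the vertex $v^*$ wins by at least $H/5$.
- **(B)** However an admissible algorithm $A$ is chosen for each codebook, $\Pr[\mathrm{dec}(A(D))=m]\le0.4$.

Indeed, these claims imply that the average of $R_P(A)-2R_P(\mathrm{ERM})$ is at least

$$0.59\Delta-0.32\Delta-1/n\ge\Delta/4 .$$

Since this holds for every assignment of algorithms to codebooks, one codebook works for all algorithms. That codebook defines the loss.

### D. Proof of Theorem 1

Let $q=\lfloor p/2\rfloor$. We work in $\mathbb R^q\times\mathbb R^q$, padding with a zero if needed. Put

$$k=\frac{c_0^2}{10\nu}\ge1,\qquad H=k\sqrt q,\qquad N'=\lceil Ne^{c_0^2q}\rceil .$$

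Add to the codebook independent uniform *keys* $u_{m',l'}\in\{\pm1\}^q$, for $m'\in[N]$ and $l'\in[N']$. The vertices are $(w_{m'},u_{m',l'})/(2\sqrt q)$, labelled $m'$. There are at most $2e^{5c_0^2q}$ of them.

Draw $l$ uniformly, write $u=u_{m,l}$, and let $v^*$ be the corresponding vertex. For each record, independently draw $J_i\in\{0,\dots,q\}$ with $\Pr[J_i=j]=k/n$ for $j\ge1$. Set

$$d_i=\tfrac12\big(as_i/\sqrt q,\;u_{J_i}e_{J_i}\big),$$

where the second block is zero if $J_i=0$. Given the codebook and $(m,l)$, the records are i.i.d. and (4) holds.

**Claim (A):** Let $n_j=|\{i:J_i=j\}|$. By Chebyshev's and Markov's inequalities, with probability at least $0.998-o(1)$,

$$\sum_{j\ge1}n_j\ge kq/2,\qquad\sum_{j\ge1}n_j^2\le1000k^2q .$$

Condition on such counts. The hints give the true key a score of $\sum_jn_j/\sqrt q\ge H/2$. They give any other key $u'$ a score of $\sum_jn_ju_ju'_j/\sqrt q$. By Hoeffding's inequality, this exceeds $H/4$ with probability at most $e^{-q/32000}$.

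Since $5c_0^2<1/32000$, a union bound over the keys costs $o(1)$. Together with (3), this proves (A).

**Claim (B):** Let $Y=\mathcal M(D)$. We first consider the law of $(u,s,J,Y)$ without conditioning on the codebook. Under this law, $u$ is uniform and independent of $(s,J)$.

Flipping $u_j$ changes $n_j$ records, so it moves the law of $Y$ by at most $\nu n_j$ in total variation. The information that an observation carries about a fair bit is at most the total variation distance between its two conditional laws. By independence of the bits,

$$I(u;Y\mid s)\le I(u;Y\mid s,J)\le\sum_jI(u_j;Y\mid u_{-j},s,J)\le\nu kq=c_0^2q/10 .$$

Let $\jmath(u)$ be the log-likelihood ratio of $Y$ given $(s,u)$ against $Y$ given $s$. Its mean is $I(u;Y\mid s)$. Its negative part has mean at most 1, because $\Pr[\jmath<-y]\le e^{-y}$. Hence the event $\mathcal G'=\{\jmath(u)\le c_0^2q\}$ has probability at least $0.89$.

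Now let $\hat m$ be any guess computed from the codebook, $s$ and $Y$. Define

$$W_{m'}=\frac1{N'}\sum_{l'}e^{\jmath(u_{m',l'})}\,\mathbf 1\{\jmath(u_{m',l'})\le c_0^2q\}.$$

Let $\mathbb E_0$ denote expectation when $(s,Y)$ has its marginal law but is independent of the codebook. Since $\mathcal M$ does not depend on the codebook, a change of measure and (2) give

$$\Pr[\hat m=m,\ \mathcal G,\ \mathcal G']\le e^{-\sqrt q}\,\mathbb E_0W_{\hat m}\le e^{-\sqrt q}\,\mathbb E_0\max_{m'}W_{m'} .$$

Under $\mathbb E_0$ and given $(s,Y)$, each $W_{m'}$ has mean at most 1 and variance at most $e^{c_0^2q}/N'\le1/N$. The expected maximum is therefore at most $1+\sqrt{N\cdot(1/N)}=2$. It follows that

$$\Pr[\hat m=m]\le0.12+2e^{-\sqrt q}\le0.2 . \tag{5}$$

This proves (B). Since $\Delta\ge cp/(\nu n)$, the theorem follows. □

**Remark** (Tuning and approximate minima)**.** Suppose that a tuner who knows $P$ chooses among $G$ algorithms based on $\mathcal M$. Then only the term $2e^{-\sqrt q}$ in (5) is multiplied by $G$. So a non-private search over $e^{c\sqrt p}$ values of $\Lambda$ does not avoid the bound.

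The bound also holds for AMP with any solver, if its output budget satisfies $\epsilon_2+\delta_2\le0.2$. The noise $b_2$ is calibrated to hide the solver's error. AMP is thus within total variation distance $\epsilon_2+\delta_2$ of $\mathrm{OP}+b_2$, and (5) leaves enough room for (B).

### E. Proof of Theorem 2

Let $q=p$ and $H=H_0/8$. Our hypotheses make $H$ larger than any prescribed constant. The vertices are $w_{m'}/(2\sqrt q)$, labelled $m'$. Draw independent $\xi_i\sim\mathrm{Bernoulli}(H/n)$, and set

$$d_i=\frac{as_i+\xi_iw_m}{2\sqrt q}.$$

Then (4) holds. Four times the covariance of a record is

$$\frac{a^2(1-\tanh^2\tau)}q\,\mathrm{Id}+\frac Hn\Big(1-\frac Hn\Big)\frac{w_mw_m^\top}q .$$

Since $a^2/q=c_0^2H^2/(10^4n)$, its condition number is at most $1+C/H\le2$.

**Claim (A):** With probability at least $1-4/H$, we have $H/2\le\sum_i\xi_i\le2H$. On the event of Lemma IV.2, the hints then favor $v^*$ over every other vertex by at least $H/4$. Together with (3), this proves (A).

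**Claim (B):** Let $D^\circ$ be the dataset obtained by setting every $\xi_i$ to zero. Given the codebook, $m$, $s$ and $\xi$, let $\pi$ and $\pi^\circ$ be the probabilities that $\mathrm{dec}\circ A$ outputs $m$ on $D$ and on $D^\circ$.

The dataset $D^\circ$ is a function of $s$. Summing (2) over messages and arrays therefore gives

$$\mathbb E[\pi^\circ\mathbf 1_{\mathcal G}]\le e^{-\sqrt q}.$$

Suppose that $\sum_i\xi_i\le2H$. Under zCDP, group privacy at Rényi order 2 and the Cauchy–Schwarz inequality give

$$\pi\le\big(e^{8\rho H^2}\pi^\circ\big)^{1/2}=e^{\sqrt q/16}\sqrt{\pi^\circ}.$$

Under $(\epsilon,\delta)$-DP, group privacy gives

$$\pi\le e^{2H\epsilon}(\pi^\circ+2H\delta)\le e^{\sqrt q/4}\pi^\circ+\frac\delta\epsilon e^{4H\epsilon}\le e^{\sqrt q/4}\pi^\circ+\sqrt{\delta/\epsilon}.$$

Take expectations on $\mathcal G$, using Jensen's inequality in the first case. The decoder succeeds with probability at most $0.01+4/H+o(1)$, plus $\sqrt{\delta/\epsilon}$ in the second case. This proves (B) and the theorem. □

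## V. Upper Bounds

### A. Statements

In this section, $n\ge3$ and $\Theta$ is a convex body in the unit ball. Other radii and Lipschitz constants follow by rescaling.

To cover losses for which $\mathrm{OP}$ may not be private, we also consider the regularized exponential mechanism $\mathrm{EM}$. It samples from the density on $\Theta$ proportional to

$$\exp\!\Big(-\frac\Lambda{\sigma^2}\big(Z_D(\theta)+\tfrac\Lambda2\|\theta\|^2\big)\Big),\qquad\Lambda=\sigma\sqrt{p\log n}.$$

For convex 1-Lipschitz losses, this mechanism is $(2/\sigma^2)$-zCDP [7, Corollary 4.3].

**Theorem 3** (General distributions)**.** *Let $A=\mathrm{OP}$ and $K=2\sigma\sqrt p+\Lambda/2$, or let $A=\mathrm{EM}$ and $K=2\sigma\sqrt{p\log n}+2$.*

1. *If the loss is convex, differentiable and 1-Lipschitz, then for every $P$ and every $\eta\in(0,1]$,*
$$R_P(A)\le(1+\eta)R_P(\mathrm{ERM})+\frac Cn\Big(K\sqrt p+\frac{p\log n}\eta\Big).$$
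2. *If the loss is data-linear and $A=\mathrm{OP}$, then for every $P$,*
$$R_P(A)\le R_P(\mathrm{ERM})+\frac{C(K+\sqrt{\log n})\sqrt p}n .$$

**Theorem 4** (Well-conditioned data)**.** *Let the loss be data-linear, and let $P$ have a nonsingular covariance with condition number at most $\kappa$. If $\sigma\ge1$ and $0\le\Lambda\le\sigma p^{1/4}$, then*

$$R_P(\mathrm{OP})\le R_P(\mathrm{ERM})+\frac{C\sqrt\kappa\,\sigma p^{3/4}\log n}n .$$

The proofs are in Appendix A. For a 1-Lipschitz loss, AMP's approximate solution and output noise add at most their expected displacement to these bounds. In [1], this displacement is at most $n\gamma/\Lambda+\mathbb E\|b_2\|$, where $\gamma$ is the solver's tolerance.

### B. Discussion

**The test-loss cost of objective perturbation is linear in the dimension.** For data-linear losses with $\Lambda=O(\sigma\sqrt p)$ and $\sigma^2p\ge\log n$, Theorems 1 and 3 agree up to constants. At $n=\sigma^2p^2$, the gap can still be a constant multiple of $1/\sqrt n$. This sample size is $p$ times the one at which the minimax rates suggest that privacy becomes free.

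**On well-conditioned data, objective perturbation is nearly optimal.** For data-linear losses with $\kappa\le2$, Theorems 2 and 4 identify the exponent $3/4$. No zCDP algorithm improves on $\mathrm{OP}$ by more than a logarithmic factor in the worst case over this class.

**The lower bounds are worst-case statements.** Their instances have exponentially many vertices, and we have not optimized the constants. They concern the loss being optimized, whereas the experiments in [1] report accuracy. Appendix B transfers the bounds to the Huber SVM used in those experiments.

## VI. Conclusion

We have shown that the training-loss guarantee of [1] does not extend to the gap in test loss from a non-private baseline. Up to logarithms, the additive term in (1) is $\sigma p/n$ for objective perturbation. It is at least of order $\sigma p^{3/4}/n$ for every zCDP algorithm.

Two questions remain open. For the best zCDP algorithm on general convex problems, we have only placed the exponent of $p$ between $3/4$ and $1$. For unrestricted $(\epsilon,\delta)$-DP algorithms with $\delta=1/n^2$, our separation from the training rate is only of order $\sqrt{\log n}$.

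## Appendix

### A. Omitted Proofs

We first record a property that all three algorithms share. By shuffling the data, we may assume that the baseline is invariant to the order of the records. This does not change its risk.

**Lemma A.1** (Value function)**.** *For each algorithm $A$ in Theorem 3, and for $\mathrm{ERM}$ with $K=0$, there is a symmetric function $V$ such that for all $D,D'$,*

$$V(D')\le V(D)+\mathbb E\,(Z_{D'}-Z_D)(A(D)), \tag{6}$$

$$|V(D)-\min Z_D|\le K,\qquad\mathbb E\,Z_D(A(D))\le\min Z_D+K. \tag{7}$$

*Proof.* For $\mathrm{ERM}$, take $V=\min Z_D$. For $\mathrm{OP}$, take the expected minimum of the perturbed objective. Evaluating the objective for $D'$ at the minimizer for $D$ gives (6). The bound $\mathbb E\|b\|\le\sigma\sqrt p$ gives (7).

For $\mathrm{EM}$, put $\beta=\Lambda/\sigma^2$ and

$$V(D)=-\beta^{-1}\log\mathbb E_{\theta\sim\mathrm{Unif}(\Theta)}e^{-\beta(Z_D(\theta)+\Lambda\|\theta\|^2/2)}.$$

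Jensen's inequality gives (6). Nonnegativity of relative entropy gives $V(D)\ge\mathbb EZ_D(A(D))\ge\min Z_D$.

Shrinking $\Theta$ by a factor $n$ towards an empirical minimizer produces a set of relative volume $n^{-p}$. On this set, $Z_D\le\min Z_D+2$. Hence $V(D)\le\min Z_D+2+\Lambda/2+p\log n/\beta$, which proves (7). □

Let $\theta^*$ minimize the population risk, and define

$$x(d)=\nabla\ell(\theta^*;d)-\mathbb E\nabla\ell(\theta^*;\cdot),\qquad e(\theta;d)=\ell(\theta;d)-\ell(\theta^*;d)-\langle x(d),\theta-\theta^*\rangle .$$

Then $\|x\|\le2$ and $\mathbb E\,e(\theta;d)=R(\theta)$. In part 1 of Theorem 3, convexity and the optimality of $\theta^*$ give $e\ge0$. Moreover, $e\le6$ and $e$ is 3-Lipschitz. For a data-linear loss we take $x(d)=\mathbb Ed-d$, so that $e(\theta;d)=R(\theta)$ for every $d$.

Write $x_i=x(d_i)$, $X=\sum_ix_i$ and $E_D(\theta)=\sum_ie(\theta;d_i)$. Superscripts 0 and 1 will refer to $\mathrm{ERM}$ and $A$. Their outputs on $D$ are $\theta^0,\theta^1$, and their risks are $R^0,R^1$. We have

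$$Z_D(\theta)-Z_D(\theta^*)=\langle X,\theta-\theta^*\rangle+E_D(\theta).$$

Together with (7), this yields

$$\mathbb E\,E_D(\theta^1)\le\mathbb E\,E_D(\theta^0)+K+\mathbb E\langle X,\theta^0-\theta^1\rangle . \tag{8}$$

The Cauchy–Schwarz inequality bounds the last term only by $O(\sqrt n)$. The next lemma improves on this.

Let $t=3\log n$, $\Sigma=\mathbb E\,xx^\top$ and $\psi=V^1-V^0$. For $\lambda\ge t$, define

$$M=(n\Sigma+\lambda\,\mathrm{Id})^{-1},\qquad U=\sum_{i\ne j}\langle x_i,Mx_j\rangle,\qquad\zeta=9\sqrt{t/\lambda}.$$

**Lemma A.2** (Linear term)**.**

$$\mathbb E\langle X,\theta^0-\theta^1\rangle\le|\mathbb E\,\psi(D)U|+C\sqrt{\lambda p}+3\zeta n(R^0+R^1).$$

*For data-linear losses, the last term can be omitted.*

*Proof.* Draw a fresh record $d'$, and let $D'$ be $D$ with $d_1$ replaced by $d'$. Put

$$x'=x(d'),\qquad X_-=X-x_1,\qquad\omega=\langle X_-,Mx'\rangle .$$

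Note that $\mathbb E[\omega\mid D]=0$. Let $\tilde\theta^j$ be the outputs on $D'$. Expressions involving outputs are averaged over the algorithms' coins.

*Step 1: An identity.* Let $G=\ell(\cdot;d')-\ell(\cdot;d_1)$, and define

$$\varepsilon^j=G(\theta^j)-V^j(D')+V^j(D).$$

Applying (6) in both directions gives

$$0\le\varepsilon^j\le G(\theta^j)-G(\tilde\theta^j)\le4. \tag{9}$$

By definition, $G(\theta^0)-G(\theta^1)=\psi(D)-\psi(D')+\varepsilon^0-\varepsilon^1$. Multiply by $n\omega$ and take expectations. Terms that do not involve $d'$ vanish, leaving

$$n\mathbb E\,\omega\langle x',\theta^0-\theta^1\rangle=-n\mathbb E\,\omega\psi(D')+n\mathbb E\,\omega(\varepsilon^0-\varepsilon^1)-n\mathbb E\,\omega\big(e(\theta^0;d')-e(\theta^1;d')\big). \tag{10}$$

By the symmetry of $\psi$, we have $n\mathbb E\,\omega\psi(D')=\mathbb E\,\psi(D)U$. Also,

$$n\mathbb E[\omega x'\mid D]=X_--\lambda MX_-,\qquad\mathbb E\|\lambda MX_-\|^2\le\lambda^2\operatorname{tr}(M^2n\Sigma)\le\lambda p/4 .$$

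So the left side of (10) is at least $\mathbb E\langle X,\theta^0-\theta^1\rangle-4-\sqrt{\lambda p}$.

*Step 2: The size of $\omega$.* Let $\mathrm{lev}(d)=\langle x(d),Mx(d)\rangle$. Then $\mathrm{lev}\le4/\lambda$ and $\mathbb E\,\mathrm{lev}\le p/n$.

Given $d'$, the variable $\omega$ is a sum of independent centered terms. Their total variance is at most $\mathrm{lev}(d')$, and each is bounded by $2\sqrt{\mathrm{lev}(d')/\lambda}$. By Bernstein's inequality, with probability at least $1-2n^{-3}$,

$$|\omega|\le\bar\omega:=3\sqrt{t\,(\mathrm{lev}(d')+\mathrm{lev}(d_1))}.$$

We have $\bar\omega\le\zeta$ and $\mathbb E\bar\omega^2\le18tp/n$. Since $|\omega|\le2n$ always, the exceptional event contributes $O(1)$ to the last two terms of (10).

The last term of (10) is therefore at most $\zeta n(R^0+R^1)+O(1)$. For a data-linear loss it is exactly zero.

*Step 3: The stability terms.* By (9), it remains to bound $n\mathbb E\,\bar\omega\,(G(\theta^j)-G(\tilde\theta^j))$. Since $e\ge0$,

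$$G(\theta^j)-G(\tilde\theta^j)\le\langle x'-x_1,\theta^j-\tilde\theta^j\rangle+e(\theta^j;d')+e(\tilde\theta^j;d_1).$$

Each $e$ term has mean $R^j$, so together they contribute at most $2\zeta nR^j$. For a data-linear loss, the left side equals the inner product and these terms are absent.

Let $y(d_1)=\mathbb E[\bar\omega\,(x'-x_1)\mid d_1]$. The weight $\bar\omega$ is symmetric in $d'$ and $d_1$, so $\mathbb Ey=0$. Also, $\mathbb E\|y\|^2\le288tp/n$. Exchanging $d'$ with $d_1$, and then using invariance to the order of the records, gives

$$n\mathbb E\,\bar\omega\langle x'-x_1,\theta^j-\tilde\theta^j\rangle=2n\mathbb E\langle y(d_1),\theta^j\rangle=2\,\mathbb E\Big\langle\sum_iy(d_i),\theta^j\Big\rangle\le2\sqrt{288tp}.$$

Substituting these bounds into (10) proves the lemma. □

*Proof of Theorem 3.* We have $|\psi|\le K$ and $\mathbb EU^2=2n(n-1)\operatorname{tr}((M\Sigma)^2)\le2p$. Thus $|\mathbb E\,\psi U|\le K\sqrt{2p}$.

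For a data-linear loss, $E_D=nR$. Part 2 follows from (8) and Lemma A.2 with $\lambda=t$.

For part 1, choose $\lambda$ so that $\zeta=\eta/12$. We use $\exp(u)\le1+u+u^2$ for $|u|\le1$, together with $e(\theta;d)^2\le6e(\theta;d)$. For each $\theta$ and either sign, these give

$$\mathbb E\exp\!\Big(\frac\zeta6\big[\pm(E_D(\theta)-nR(\theta))-\zeta nR(\theta)\big]\Big)\le1 .$$

Sum over both signs and over a $(1/n)$-net of $\Theta$ of size at most $(3n)^p$. Jensen's inequality and Lipschitz continuity give

$$\mathbb E\sup_\theta\big(|E_D(\theta)-nR(\theta)|-\zeta nR(\theta)\big)\le Cp\log n/\zeta .$$

Combining this with (8) and Lemma A.2, we obtain

$$(1-4\zeta)\,nR^1\le(1+4\zeta)\,nR^0+C\big(K\sqrt p+p\log n/\eta\big).$$

Finally, $(1+\eta/3)/(1-\eta/3)\le1+\eta$. □

*Proof of Theorem 4.* Let $v$ be the least eigenvalue of $\Sigma$. Then $v\le1/p$ and $\operatorname{tr}\Sigma\le\kappa pv$. Here $K\le3\sigma\sqrt p$.

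Comparing with $\theta^*$ in (7) gives

$$nR^1\le K+2\mathbb E\|X\|\le K+2\sqrt{\kappa pnv}.$$

This proves the theorem if $\sqrt{nv}\le t\sigma p^{1/4}$. We now assume the opposite inequality, which also implies $\sigma^2p\le n$. Take $\lambda=t$. We will show that

$$\mathbb E|\psi|\le C\sqrt\kappa\,\sigma p^{1/4},\qquad\|U\|_{L^t}\le Ct\sqrt p. \tag{11}$$

Hölder's inequality and $K^{1/t}\le C$ then give

$$|\mathbb E\,\psi U|\le K^{1/t}(\mathbb E|\psi|)^{1-1/t}\|U\|_{L^t}\le Ct\sqrt\kappa\,\sigma p^{3/4}.$$

The theorem then follows from (8) and Lemma A.2.

*The first bound in (11).* Let $S=\sum_id_i$, and let $\varphi(z)=\max_{\theta\in\Theta}\{\langle z,\theta\rangle-nr(\theta)\}$. This function is convex and 1-Lipschitz. When $\Lambda=0$, we have $\psi=\varphi(S)-\mathbb E_b\varphi(S+b)\le0$. In general, therefore,

$$\mathbb E|\psi|\le\Lambda/2+\mathbb E\varphi(S+b)-\mathbb E\varphi(S).$$

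We compare $b$ with the noise from additional samples. Let $k=\lceil32t\sigma^2/v\rceil$, so that $kv\le33t\sigma^2$. Let $z_1,\dots,z_k$ be fresh centered records, and let $g_1,\dots,g_k$ be independent $\mathcal N(0,1/(16t))$ variables.

Since $\|z_i\|^2\le4$, the matrix Chernoff bound [21] gives $\sum_iz_iz_i^\top\succeq(kv/2)\,\mathrm{Id}$, except with probability $pe^{-kv/32}\le n^{-2}$. When this holds, $\sum_ig_iz_i$ is conditionally Gaussian with covariance at least $\sigma^2\mathrm{Id}$. Two applications of Jensen's inequality give

$$\mathbb E\varphi(S+b)\le\mathbb E\varphi\Big(S+\tfrac12\sum_iz_i+b\Big)\le\mathbb E\varphi\Big(S+\sum_i(\tfrac12+g_i)z_i\Big)+\frac{\sigma\sqrt p}{n^2}.$$

Clip each $g_i$ to $[-\frac12,\frac12]$. As $\mathbb E(|g_i|-\frac12)_+^2\le e^{-2t}$, this costs at most $e^{-t}\sqrt{k\operatorname{tr}\Sigma}\le C\sqrt\kappa$.

The coefficients of the $z_i$ now lie in $[0,1]$. The function $\mathbb E\varphi(S+\sum_ia_iz_i)$ is convex in each $a_i$ and is minimized at $a_i=0$. So raising all the coefficients to 1 cannot decrease it.

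Let $S_i=S+z_1+\dots+z_i$, and fix a subgradient selection $\nabla\varphi$. By convexity and the exchangeability of the $n+i$ centered records,

$$\mathbb E[\varphi(S_i)-\varphi(S_{i-1})]\le\mathbb E\langle z_i,\nabla\varphi(S_i)\rangle\le\sqrt{\operatorname{tr}\Sigma/(n+i)}.$$

The sum of these increments is at most

$$k\sqrt{\kappa pv/n}\le\frac{33t\sigma^2\sqrt{\kappa p}}{\sqrt{nv}}\le33\sqrt\kappa\,\sigma p^{1/4}.$$

This proves the first bound.

*The second bound in (11).* For $J\subseteq[n]$, write $X_J=\sum_{i\in J}x_i$. Since $\lambda=t$, the moment form of Bernstein's inequality gives, for every fixed $z$,

$$\|\langle X_J,Mz\rangle\|_{L^t}\le C\sqrt{t\langle z,Mz\rangle}.$$

Apply this to the $p$ columns of $M^{-1/2}$ and use the triangle inequality in $L^{t/2}$. We get $\|\langle X_J,MX_J\rangle\|_{L^{t/2}}\le Ctp$ for every $J$.

Now apply it conditionally with $z=X_{J^c}$. We get $\|\langle X_J,MX_{J^c}\rangle\|_{L^t}\le Ct\sqrt p$. Since $U$ is four times the average of $\langle X_J,MX_{J^c}\rangle$ over all $J$, the second bound follows. □

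### B. Results for Huber SVM

The polytope of Section IV can be encoded in the data instead of the loss. With $h=0.1$, as in [1], the Huber SVM loss at margin $y$ can be written as

$$f(y)=\max_{0\le u\le1}\{u(1.1-y)-u^2/10\}.$$

It equals $1-y$ for $y\le0.9$, and it vanishes for $y\ge1.1$.

**Theorem 5.** *Consider this loss with features in the unit ball, and let $\Theta$ be the ball of radius 5. Let $p\ge C$, $\sigma\ge C$ and $0<\rho\le1$. Let $n$ be sufficiently large in terms of $p$, $\sigma$ and $\rho$.*

1. *For every $\Lambda\ge0$, some $P$ satisfies $R_P(\mathrm{OP})\ge2R_P(\mathrm{ERM})+c\sigma p/n$.*
2. *For every $\rho$-zCDP algorithm $A$ with outputs in $\Theta$, some $P$ satisfies $R_P(A)\ge2R_P(\mathrm{ERM})+cp^{3/4}/(\sqrt\rho\,n)$.*

*Proof.* We use the constructions of Theorem 1 (with $\nu=1/\sigma$) and Theorem 2 in dimension $p-1$. Write a parameter as $(z,\theta)\in\mathbb R\times\mathbb R^{p-1}$. Asymptotic notation now refers to $n\to\infty$ with $p,\sigma,\rho$ fixed. Only finitely many codebooks occur, so all estimates are uniform over them.

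*The distribution.* Write $\mathcal C=\bigcap_{j\ge1}\{\langle a_j,\theta\rangle\le b_j\}$, with finitely many unit vectors $a_j$ and $|b_j|\le1$. By repeating inequalities, we make their number the same for all codebooks. Put $a_0=0$, $b_0=0$ and $W=n^{1/4}$.

All class labels are $+1$. Independently, each original record $d_i$ is turned into:

- the *wall* feature $\big((1.1+b_j/2)/4,\,-a_j/2\big)$, with probability $W^3/n$ for each $j\ge0$;
- the *price* feature $(-1/10,0)$, with probability $10W/n$;
- the *signal* feature $(0,d_i/10)$ otherwise.

On $\Theta$, the price and signal losses are affine. Let $y_j$ be the margin of wall $j$, and let $\Phi=W^3\sum_jf(y_j)$. Up to a constant, $n$ times the population loss is

$$W(z-4)+\Phi-(1-o(1))\langle n\mu,\theta\rangle/10,$$

where $\|n\mu\|=O(1)$. The first two terms vanish on $F=\{4\}\times\mathcal C$.

*The walls enforce the polytope.* Let $\varrho$ be the distance from $(z,\theta)$ to $F$. Wall 0 satisfies $(z-4)+8(1.1-y_0)_+\ge|z-4|$.

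By Hoffman's bound [22], the distance to a nonempty polyhedron is at most a constant times the total violation of its defining constraints. Hence, for some $c'>0$ independent of $n$,

$$(z-4)+8\sum_j(1.1-y_j)_+\ge2c'\varrho .$$

Taking $u\in\{0,W^{-7/4}\}$ in the formula for $f$ gives $\Phi\ge W^{5/4}\sum_j(1.1-y_j)_+-o(1)$. So for all $W'\in[W/2,2W]$,

$$W'(z-4)+\Phi/4\ge c'W\varrho-o(1). \tag{12}$$

Projecting onto $F$ therefore increases the population loss by at most $o(1/n)$. In particular, $(4,v^*)$ has excess risk $o(1/n)$, and

$$10R(z,\theta)\ge\langle\mu,v^*-\Pi\theta\rangle-o(1/n). \tag{13}$$

*The baseline.* Let $S'$ be the sum of the original records that became signal features. Each moment of $\|S'\|$ is bounded uniformly in $n$. Indeed, the bulk terms have size $O(n^{-1/2})$ and mean $O(1/n)$, and the number of hints is binomial with bounded mean. Also, $S'-\sum_id_i\to0$ in probability, since each record is overwritten with probability $o(1)$.

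With probability $1-o(1/n)$, we have $\|S'\|\le\sqrt W$, and every wall or price count is within a factor 2 of its mean. The remaining event contributes $o(1/n)$ to the risk.

Comparing an empirical minimizer with its projection onto $F$ gives, for some $W'\in[W/2,2W]$,

$$W'(z-4)+\Phi/2\le\sqrt W\,\varrho .$$

By (12), both $\Phi$ and $W\varrho$ are then $o(1)$. So (13) is an equality at this minimizer, up to $o(1/n)$.

Comparison with $(4,v^*)$ also gives $\langle S',\Pi\theta\rangle\ge\langle S',v^*\rangle-o(1)$. On the event of claim (A), it follows that $\Pi\theta\to v^*$ in probability. Hence the average of $10R_P(\mathrm{ERM})$ is at most $0.16\Delta+o(1/n)$.

*The private algorithm.* The transformation acts on each record separately, with independent coins. In part 2, it therefore preserves $\rho$-zCDP.

In part 1, the output of $\mathrm{OP}$ is determined by the codebook, those coins and $S'/10-b$. The last two form a $(1/\sigma)$-stable summary that does not depend on the codebook.

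Claim (B) applies in both cases. By (13), the average of $10R_P(A)$ is at least $0.59\Delta-o(1/n)$. Subtracting twice the bound for the baseline proves both parts. □
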